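# Optimal rates and errors for centralised multi link measurement compression with side information

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the rate region of centralised multi link measurement compression with quantum side information, for any number of links. We work in finite dimensions and in the feedback case, with one Kraus operator per outcome. The error is measured on the whole output, including the sender's post measurement system and her record of the outcome. In this setting we prove one shot inner and outer bounds which agree up to the spectral spread of the marginals and dimension independent terms. The outer bound holds for small errors and allows the receiver to process his side information arbitrarily. In the asymptotic iid setting we find, at every choice of rates, the exact tradeoff between the errors incurred when a single link survives and when all links survive. For two links carrying the two components of the outcome, the iid region of Chakraborty, Padakandla and Sen is therefore optimal. Its strong converse fails in general: the optimal error is exactly $0$, $1/2$ or $1$, on three explicit regions.

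## 1 Introduction

Only part of the randomness in a measurement outcome says anything about the measured system. Winter [2] showed that the rest can be drawn from a public coin, so that Alice can report the outcome to Bob with fewer bits. Wilde et al. [3] showed that quantum side information at Bob reduces the cost further. Leditzky, Wilde and Datta [4] proved a strong converse for that communication cost, and Anshu, Jain and Warsi [5] gave one shot bounds.

Chakraborty, Padakandla and Sen [1] introduced the *centralised multi link* problem. The outcome has two components, each assigned to a link consisting of a noiseless channel and an independent public coin. Either link may fail, and Bob must still recover the component of the other. Their main theorem is a one shot inner bound based on rate splitting.

Bernard and Padakandla [6] recently obtained inner bounds for a two link problem in which the links must jointly deliver a finer outcome, using Sen's smooth covering lemma [7]. Høst-Madsen [8] gave inner bounds for two separate receivers without side information. Matching converses are known for broadcast channel simulation with unlimited randomness or entanglement and no side information [9, 10]. For the problem of [1], these works leave three questions open:

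1. Is the iid region optimal?
2. How close to optimal can one get in the one shot setting?
3. How large must the error be outside the region?

We answer them in the following model.

**The task.** Alice, Bob and a reference share a pure state $|\psi\rangle^{ABE}$. An instrument is given by operators $N_z:A\to A'$ with $\sum_zN_z^\dagger N_z=I$. For a POVM one may take the square roots of its elements. Write $N_z|\psi\rangle=\sqrt{p(z)}\,|\psi_z\rangle$. There are $k\ge2$ links, and link $j$ is assigned a function $X_j$ of the outcome $Z$.

Link $j$ provides $C_j$ uniform public random bits, independent of the other links, and carries $R_j$ bits from Alice to Bob. Alice applies any instrument controlled by the coins, producing $A'$, a record $Z$ and the messages. She does not know which links are ON. If the links in $S\ne\emptyset$ are ON, Bob applies any instrument to $B$, depending on $S$ and on the coins and messages of those links. The error $\epsilon_S$ is half the trace norm distance between the final state and

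$$
\sum_z p(z)\,|z\rangle\langle z|^{Z}\otimes|x_S\rangle\langle x_S|^{\hat X}\otimes\psi_z^{A'BE},\qquad x_S=(x_j)_{j\in S}.
$$

When $S=[k]$, Bob must output $z$ in place of $x_S$. The setting of [1] is $k=2$ and $Z=(X_1,X_2)$. Section 1.2 discusses the error criterion.

The index $0$ stands for all links together. Thus $X_0=Z$, $R_0=\sum_jR_j$, $C_0=\sum_jC_j$ and $\epsilon_0=\epsilon_{[k]}$. We also write $\epsilon_j=\epsilon_{\{j\}}$ and $R_S=\sum_{j\in S}R_j$, and define $C_S$ and $h_S$ as sums in the same way.

All our regions have one shape. For $T\subseteq[k]$ and a real number $\lambda$, consider

$$
\begin{aligned}
R_j+C_j&\ge h_j+\lambda &&(j\in T), &&\text{(1a)}\\
R_S&\ge h_S-g_S+\lambda &&(\emptyset\ne S\subseteq T), &&\text{(1b)}\\
R_0+C_0&\ge h_T+d_T+\lambda, && &&\text{(1c)}\\
R_0&\ge h_T+d_T-g_0+\lambda. && &&\text{(1d)}
\end{aligned}
$$

We use three choices of the quantities, all evaluated on $\rho^{ZBE}=\sum_zp(z)|z\rangle\langle z|\otimes\psi_z^{BE}$. The one shot entropies are defined in Section 2.

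$$
\begin{array}{c|ccc}
&\text{inner}&\text{outer}&\text{Shannon}\\\hline
h_j&H_H^\delta(X_j|B)&H_-^\delta(X_jB)-H_+^\delta(B)&H(X_j|B)\\
d_T&H_H^\delta(Z|X_TB)&H_-^\delta(ZB)-H_+^\delta(X_TB)&H(Z|X_TB)\\
g_S&H_{\min}^\delta(X_S|BE)&H_+^\delta(X_SBE)-H_-^\delta(BE)&H(X_S|BE)
\end{array}
$$

Call a decoder *linkwise* if Bob has one instrument for each link and applies those of the live links in increasing order.

**Theorem 1 (One shot inner bound).** *Let $0<\epsilon<1$ and $\delta=\epsilon^24^{-k-3}$. Suppose nonnegative integers $R_j,C_j$ satisfy (1a)–(1d) with $T=[k]$, the inner quantities and $\lambda=(2k+4)\log(1/\delta)$. Then one protocol achieves $\epsilon_S\le\epsilon$ for all nonempty $S$.*

*Inequalities (1a) and (1b) alone suffice for all $S\ne[k]$. If $Z=X_{[k]}$, they suffice for all $S$, with a linkwise decoder.*

Appendix A shows that Theorem 1 recovers the main theorem of [1], up to $O(\log(1/\epsilon))$ bits and a polynomial change in the error. It also shows that the improvement can be arbitrarily large. Theorem 1 is built from known techniques. Our main contributions are the next two theorems.

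**Theorem 2 (One shot outer bound).** *Let $0<\epsilon\le1/(64k^2)$ and $\delta=\epsilon^3$. Every protocol with $\epsilon_0,\dots,\epsilon_k\le\epsilon$ satisfies (1a)–(1d) with $T=[k]$, the outer quantities and $\lambda=-(5k+3)\log(1/\epsilon)$.*

If the relevant marginals have flat spectra, the two bounds differ by $O(k^2+k\log(1/\epsilon))$ bits per link. For $n$ copies of any state, at fixed $k$ and $\epsilon$, they differ by $O(\sqrt n)$ bits. See Section 4.4.

In the iid setting, fix real rates $R_j,C_j\ge0$. A vector $(e_0,\dots,e_k)$ is *attainable* if there are protocols for $n$ copies, with at most $nR_j+o(n)$ message bits and $nC_j+o(n)$ coin bits on link $j$, such that $\limsup_n\epsilon_j\le e_j$ for $0\le j\le k$.

Call $J\subseteq\{0,\dots,k\}$ *feasible* if, with $T=J\setminus\{0\}$, the Shannon quantities and $\lambda=0$, the rates satisfy (1a) and (1b), and also (1c) and (1d) when $0\in J$. The empty set is feasible.

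**Theorem 3 (Exact error tradeoff).** *The vector $(e_0,\dots,e_k)$ is attainable if and only if there is a probability distribution on feasible sets $J$ with $\Pr[j\notin J]\le e_j$ for every $0\le j\le k$.*

**Corollary 4.** *All errors $\epsilon_S$ can tend to zero if and only if $\{0,\dots,k\}$ is feasible. Allowing any fixed error below $1/(k+1)$ does not enlarge this region.*

**Corollary 5.** *Let $k=2$ and $Z=(X_1,X_2)$. Let $e^*$ be the least $e$ such that $(e,e,e)$ is attainable. Consider the conditions*

$$
R_j\ge I(X_j:E|B),\qquad R_j+C_j\ge H(X_j|B)\qquad(j=0,1,2),\tag{2}
$$

$$
R_1+R_2\ge I(X_1X_2:E|B)+I(X_1:X_2|B).\tag{3}
$$

*Then $e^*=0$ if (2) and (3) hold, $e^*=1/2$ if (2) holds and (3) fails, and $e^*=1$ if (2) fails.*

The first of these regions is the closure of the iid region of [1].

### 1.1 The Converse in Outline

The protocols of [1] and Theorem 1 measure $B$ gently. A general decoder may instead rotate $B$, or consume it to obtain common randomness and then prepare a substitute. So we cannot assume that $Z$ and $B$ have the ideal joint state before decoding.

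We therefore study Bob's outputs. Each value of his coin, message and guess determines a subspace of $B$, and these subspaces have small total dimension. Since $\psi_z$ is pure, a decoder can succeed only if $\psi_z$ overlaps its subspace. This places all the decoders on one space, although they cannot be run together. Independence of the coins then makes the dimension bounds multiply.

For $n$ copies, a blowing-up lemma turns any constant overlap into near containment. This is why Alice gains nothing, to first order, by serving different failure patterns in superposition.

### 1.2 The Error Criterion

The multi link target states displayed in [1] contain Alice's quantum system but only the delivered outcomes. We also include her record $Z$, which she holds in the feedback case. Theorem 1 is valid under either reading.

If the $N_z$ have orthogonal ranges, as for projective measurements, the two readings are equivalent, because Alice can obtain her record by measuring $A'$.

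In general the converses need the record. Let $AB$ be an ebit and $N_{x_1x_2}=2^{-1/2}|0\rangle\langle x_1\oplus x_2|$. Then (3) requires $R_1+R_2\ge1$. Without the record, no communication is needed. The coins serve as $x_1,x_2$, and Bob replaces $B$ by $|x_1\oplus x_2\rangle$ if both links are ON and by $I/2$ otherwise.

That decoder is not linkwise. For linkwise decoders, Appendix B proves that the iid communication bounds (1b) are necessary even when all of Alice's registers are ignored.

We do not determine the $\sqrt n$ coefficient, or the tradeoff between nonzero errors $\epsilon_S$ with $1<|S|<k$.

### 1.3 Organisation

Section 2 defines the one shot quantities and Section 3 collects three tools. Section 4 proves Theorems 1 and 2. Section 5 proves Theorem 3 and its corollaries.

## 2 Preliminaries: Relevant Quantities

### 2.1 Notation and Basic Facts

Logarithms are to base two and identity factors are omitted. For a vector $v$ we also write $v$ for $|v\rangle\langle v|$, with superscripts for marginals. Spectral projectors are written $\{M\le a\}$, and so on. A *test* is an operator between $0$ and $I$. For contractions $M_i$ and vectors of norm at most one,

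$$
\|M_1\cdots M_rv-v\|\le\sum_i\|M_iv-v\|,\qquad \big\||u\rangle\langle u|-|v\rangle\langle v|\big\|_1\le2\|u-v\|.\tag{4}
$$

### 2.2 One Shot Entropies

Let $\rho^{XF}$ be classical on $X$.

- $H_H^\delta(X|F)$ is the minimum of $\log\operatorname{Tr}[M(I\otimes\rho^F)]$ over tests $M$ with $\operatorname{Tr}M\rho\ge1-\delta$. The test may be taken block diagonal in all classical registers.
- $H_{\min}^\delta(X|F)$ is the largest $g$ such that $\rho'\le2^{-g}I\otimes\sigma$ for some state $\sigma$ and some subnormalised classical quantum $\rho'$ with $\|\rho'-\rho\|_1\le\delta$.

For any system $F$ we use two quantiles of its spectrum.

- $H_+^\delta(F)$ is the least $h$ such that $\Pi_+^F=\{\rho^F\ge2^{-h}\}$ has probability at least $1-\delta$. Thus $\operatorname{Tr}\Pi_+^F\le2^{H_+^\delta(F)}$.
- $H_-^\delta(F)$ is the greatest $h$ such that $\Pi_-^F=\{\rho^F\le2^{-h}\}$ has probability at least $1-\delta$.

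These projectors are block diagonal in classical registers. For $\delta\le1/2$, Hoeffding's inequality gives

$$
H_\pm^\delta(F^n)=nH(F)+O\big(\sqrt{n\log(2/\delta)}\big).\tag{5}
$$

**Lemma 6.** *With $\delta'=\delta^2/16$,*

$$
H_H^\delta(X|F)\le H_+^{\delta'}(XF)-H_-^{\delta'}(F),\qquad H_{\min}^\delta(X|F)\ge H_-^{\delta'}(XF)-H_+^{\delta'}(F).
$$

*Proof.* Each projector at level $\delta'$ moves a purification of $\rho$ by at most $\delta/4$. By (4), the test $\Pi_-^F\Pi_+^{XF}\Pi_-^F$ is admissible, and it gives the first bound. For the second, take $\rho'=\Pi_+^F\Pi_-^{XF}\rho\,\Pi_-^{XF}\Pi_+^F\le2^{-H_-^{\delta'}(XF)}\Pi_+^F$. ∎

## 3 Technical Tools

### 3.1 Hashing Several Variables

The next lemma is a form of multiparty randomness extraction. Its proof is the telescoping argument of Colomer and Winter [11] and Cheng, Gao and Berta [10].

**Lemma 7.** *Let $\rho^{U_1\cdots U_mF}$ be classical on the $U_j$. Let $K_j=f_j(U_j)$, where the $f_j$ are independent uniformly random functions into $\{0,1\}^{c_j}$. Suppose that*

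$$
c_S:=\sum_{j\in S}c_j\le H_{\min}^\delta(U_S|F)-2\log(1/\delta)
$$

*for every nonempty $S\subseteq\{j:c_j>0\}$. Then $\mathbb E\|\rho^{KF}-\pi^K\otimes\rho^F\|_1\le4^m\delta$, where $\pi$ is uniform.*

*Proof.* Define a linear map on diagonal operators by $\mathcal L_j(|u\rangle\langle u|)=|f_j(u)\rangle\langle f_j(u)|-\pi^{K_j}$. It vanishes if $c_j=0$. With $\mathcal L_S=\bigotimes_{j\in S}\mathcal L_j$,

$$
\rho^{KF}-\pi^K\otimes\rho^F=\sum_{S\ne\emptyset}\mathcal L_S(\rho^{U_SF})\otimes\pi^{K_{S^c}}.
$$

In the term $S$, replace $\rho$ by an optimiser $\rho'\le2^{-g}I\otimes\sigma$ of the min entropy. This costs at most $2^{|S|}\delta$.

The operators $D_u=\mathcal L_S(|u\rangle\langle u|)$ satisfy $\operatorname{Tr}D_u^2\le1$, and $\mathbb E\operatorname{Tr}D_uD_{u'}=0$ for $u\ne u'$. Apply the weighted Cauchy–Schwarz inequality $\|M\|_1^2\le\operatorname{Tr}\tau\cdot\|\tau^{-1/4}M\tau^{-1/4}\|_2^2$ with $\tau=I\otimes\sigma$. This gives

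$$
\mathbb E\|\mathcal L_S(\rho')\|_1^2\le2^{c_S}\sum_u\operatorname{Tr}[\sigma^{-1/2}\rho'_u\sigma^{-1/2}\rho'_u]\le2^{c_S-g}\le\delta^2.
$$

Finally, $\sum_{S\ne\emptyset}(2^{|S|}+1)\le4^m$. ∎

### 3.2 An Inequality for Two Tests

**Lemma 8.** *For tests $P,Q$ and a unit vector $\varphi$,*

$$
\langle\varphi|P+Q|\varphi\rangle\le1+2\langle\varphi|QPQ|\varphi\rangle^{1/2}.
$$

*Proof.* Call the left side $a$. Then $a^2\le\|(P+Q)\varphi\|^2\le a+2|\langle\varphi|PQ|\varphi\rangle|$, and $|\langle\varphi|PQ|\varphi\rangle|\le\|P^{1/2}Q\varphi\|$. If $a>1$, divide by $a$. ∎

### 3.3 A Blowing-Up Lemma

Blowing up a subspace is an idea of Osborne and Winter [14]. Polynomial approximation of a product projector is used for strong converses by Beigi and Tomamichel [15]. We prove the version we need.

For a projector $F$ on $B^{\otimes n}$, let $F^+$ project onto the span of all vectors $Mv$, where $v$ is in the range of $F$ and $M$ acts on at most $l=\lceil n^{2/3}\rceil$ sites. Then

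$$
\operatorname{Tr}F^+\le\binom nl(\dim B)^{2l}\operatorname{Tr}F=2^{o(n)}\operatorname{Tr}F.\tag{6}
$$

**Lemma 9.** *For $n\ge2$ and every unit product vector $\chi=\chi_1\otimes\dots\otimes\chi_n$ on $(A'BE)^{\otimes n}$,*

$$
\|F\chi\|^2\,\|(I-F^+)\chi\|\le2e^{-2n^{1/6}}.
$$

*Proof.* The operator $H=\sum_i(I-|\chi_i\rangle\langle\chi_i|)$ has kernel spanned by $\chi$, and its other eigenvalues lie in $[1,n]$. With the Chebyshev polynomial $T_l$, put

$$
f(y)=T_l\Big(\frac{n+1-2y}{n-1}\Big)\Big/T_l\Big(\frac{n+1}{n-1}\Big).
$$

The denominator is at least $\frac12\big(\frac{\sqrt n+1}{\sqrt n-1}\big)^l\ge\frac12e^{2l/\sqrt n}$. Hence $\|f(H)-|\chi\rangle\langle\chi|\|\le2e^{-2n^{1/6}}$.

The operator $f(H)$ is a sum of operators on at most $l$ sites, so $(I-F^+)f(H)F\chi=0$. Replacing $f(H)$ by $|\chi\rangle\langle\chi|$ proves the claim. ∎

## 4 One Shot Multi Link Measurement Compression

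We first construct the protocol. We then describe an arbitrary protocol and prove a counting proposition, from which both converses follow.

### 4.1 Proof of Theorem 1

We follow the random binning method of Yassaee, Aref and Gohari [12]. The encoder comes from Uhlmann's theorem, as in [5], and the decoder from hashing with quantum side information, as in [13].

**Allocating the bits.** There are $m=k+1$ layers, namely $U_j=X_j$ for $j\le k$ and $U_m=Z$. Put $\ell=\log(1/\delta)$, $n_j=\lceil h_j+\ell\rceil$ for $j\le k$, and $n_m=\lceil d_{[k]}+\ell\rceil$. These numbers are nonnegative, since $H_H^\delta\ge\log(1-\delta)$. Define

$$
c_j=(n_j-R_j)_+,\quad r_j=n_j-c_j\quad(j\le k),\qquad r_m=R_0-\sum_{j\le k}r_j,\quad c_m=(n_m-r_m)_+.
$$

We have $r_j\le R_j$, and (1a) gives $c_j\le C_j$. So layer $j\le k$ fits on link $j$.

If $c_m>0$, then $\sum_{j\le m}c_j=\sum_{j\le m}n_j-R_0$. Since $\lambda\ge m(\ell+1)+2\ell$, this sum is at most $C_0$ by (1c), and at most $g_0-2\ell$ by (1d). In particular layer $m$ fits in the unused parts of the links.

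For nonempty $S\subseteq\{j\le k:c_j>0\}$, (1b) gives $c_S=\sum_{j\in S}n_j-R_S\le g_S-2\ell$. Any set of layers containing $m$ is equivalent to $Z$. Hence Lemma 7 applies with $F=BE$.

Choose independent random functions $f_j$ and $f_j'$ of $U_j$, with $c_j$ and $r_j$ output bits. In the *reference experiment*, Alice applies the true instrument, the coin of layer $j$ is set to $f_j(U_j)$, and its message is $f'_j(U_j)$.

**Alice's encoding.** Let $\zeta=\|\rho^{KBE}-\pi^K\otimes\rho^{BE}\|_1$ and $c=\sum_{j\le m}c_j$. Put $|\Psi_\kappa\rangle=\sum_{z:f(z)=\kappa}|z\rangle\otimes N_z|\psi\rangle$, where $f(z)=(f_j(u_j))_j$. Uhlmann's theorem gives isometries $V_\kappa:A\to ZA'$ with

$$
\langle\Psi_\kappa|V_\kappa|\psi\rangle=\Big\|\sqrt{\Psi_\kappa^{BE}}\sqrt{\rho^{BE}}\Big\|_1.
$$

The overlap of the unit vectors $\sum_\kappa|\kappa\rangle|\Psi_\kappa\rangle$ and $2^{-c/2}\sum_\kappa|\kappa\rangle V_\kappa|\psi\rangle$ is then the fidelity of $\rho^{KBE}$ and $\pi^K\otimes\rho^{BE}$. This is at least $1-\zeta/2$, so their trace distance is at most $\sqrt\zeta$.

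In the actual protocol Alice reads the coins $\kappa$, applies $V_\kappa$, measures $Z$ and sends the values $f'_j(U_j)$. The result is within $\sqrt\zeta$ of the reference experiment.

**Bob's decoding.** Let $M_u$ be the blocks of an optimal test for layer $j$. For layer $m$ they also depend on $x_{[k]}$. Bob uses the square root measurement $\{\Gamma_u\}$ of those $M_u$ whose two hashes match his coin and message. The Hayashi–Nagaoka inequality [16] states that

$$
I-\Gamma_u\le2(I-M_u)+4\sum_{u'\ne u}M_{u'},
$$

with the sum over matching $u'$. So, in the reference experiment, the error probability $\beta_j$ of this layer alone satisfies $\mathbb E\beta_j\le2\delta+4\cdot2^{-\ell}=6\delta$.

Bob decodes the layers of the live links in order, using the Kraus operators $\sqrt{\Gamma_u}$. If all links are ON, he then decodes layer $m$.

Given $z$ and ideal input, the output of a step has fidelity at least $\langle\psi_z|\sqrt{\Gamma_u}|\psi_z\rangle\ge\langle\psi_z|\Gamma_u|\psi_z\rangle$ with the ideal output. On average the step therefore adds at most $\sqrt{2\beta_j}$ to the trace distance. For all $S$ simultaneously,

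$$
\epsilon_S\le\sqrt\zeta+\sum_{j\le m}\sqrt{2\beta_j}.
$$

The right side has expectation at most $(2^m+4m)\sqrt\delta\le3\cdot2^m\sqrt\delta\le\epsilon$. Fix functions that attain this bound. Omitting layer $m$ gives the remaining assertions. ∎

### 4.2 The Structure of an Arbitrary Protocol

Fix a protocol and $0<\eta\le1/2$. We use the outer quantities with $\delta=\eta^3$ and drop the superscript $\delta$. When $p(z)=0$, set $\psi_z=0$.

**Alice.** Put $\Pi=\Pi_+^B$ and $|\tilde\psi\rangle=\Pi\,\Pi_-^{BE}|\psi\rangle$, so that $\|\tilde\psi-\psi\|\le2\eta$. Refine Alice's instrument into single Kraus operators $A_\omega$. Here $\omega$ includes the coins $\kappa$, and it determines the messages and her record $z$. Define

$$
\nu(\omega)=2^{-C_0}\|A_\omega\tilde\psi\|^2,\qquad|\varphi_\omega\rangle=A_\omega|\tilde\psi\rangle/\|A_\omega\tilde\psi\|,
$$

discarding terms of weight zero. The total mass of $\nu$ is at most one, and $\Pi|\varphi_\omega\rangle=|\varphi_\omega\rangle$.

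The coins are independent, and Alice's instrument is trace preserving for each $\kappa$. Hence, for any fixed values of the coins in $S$,

$$
\sum_{\omega:\ \kappa_S\text{ fixed}}\nu(\omega)\varphi_\omega^{BE}=2^{-C_S}\tilde\psi^{BE}\le2^{-C_S-H_-(BE)}\,\Pi.\tag{7}
$$

**Bob.** For $0\le j\le k$, a *label* $t$ consists of a coin value and a message for link $j$, together with a value $x$ of $X_j$. We then write $t\ni x$. Let $\mathcal D_{j,t}$ be the completely positive map on $B$ with which Bob outputs $x$ on that coin and message. Summing over $x$ gives a channel.

Each $\omega$ determines labels $t_j$, whose last entry is $x_j(z)$. Define

$$
\sigma_j=\mathcal D_{j,t_j}(\varphi_\omega),\qquad q_j(\omega)=\langle\psi_z|\sigma_j|\psi_z\rangle.
$$

For a set $\mathcal G$ of outcomes write $\mathbb E_{\mathcal G}f=\sum_{\omega:z\in\mathcal G}\nu(\omega)f(\omega)$. Apply the test $\sum_{z\in\mathcal G}|z\rangle\langle z|\otimes|x_j\rangle\langle x_j|\otimes\psi_z$ to the actual and ideal outputs. By (4), replacing $\psi$ by $\tilde\psi$ costs at most $4\eta$, so

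$$
\mathbb E_{\mathcal G}\,q_j\ge p(\mathcal G)-\epsilon_j-4\eta.\tag{8}
$$

**Output subspaces.** Call a family of positive operators $(G_{j,t})_t$ on $B$ *$\gamma$-thin* if

$$
2^{-C_j}\sum_t\operatorname{Tr}G_{j,t}\le2^{R_j+H_+(B)+\gamma}.
$$

The operators $W_{j,t}=\mathcal D_{j,t}(\Pi)$ are $0$-thin. The projectors $F_{j,t}=\{W_{j,t}>\eta^2\}$ are therefore $2\log(1/\eta)$-thin.

Since $\varphi_\omega\le\Pi$, we have $\sigma_j\le W_{j,t_j}$. Also $\sigma_j\le I$. Splitting $\psi_z$ along $F_{j,t_j}$ gives $\|\sigma_j^{1/2}\psi_z\|\le\|F_{j,t_j}\psi_z\|+\eta$. Hence

$$
q_j\le\|F_{j,t_j}\psi_z\|^2+3\eta.\tag{9}
$$

### 4.3 A Counting Proposition

**Proposition 10.** *Let $S$ be a nonempty subset of $[k]$, or $S=\{0\}$. Let $s\in S$, $\gamma\ge0$ and $\beta=k\gamma+3(k+1)\log(1/\eta)$. For each $j\in S\setminus\{s\}$ let $(G_{j,t})_t$ be a $\gamma$-thin family of projectors, and put*

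$$
\Delta(\omega)=\sum_{j\in S\setminus\{s\}}\|(I-G_{j,t_j})\psi_z\|.
$$

*Each of the following holds for some set $\mathcal G$ with $p(\mathcal G)\ge1-5k\eta$.*

*(a) If $R_s+C_s\le h_s-\beta$ or $R_S\le h_S-g_S-\beta$, then*

$$
\mathbb E_{\mathcal G}(q_s-2\Delta)_+\le6k\eta.
$$

*(b) If $S\subseteq[k]$, and $R_0+C_0\le h_S+d_S-\beta$ or $R_0\le h_S+d_S-g_0-\beta$, then*

$$
\mathbb E_{\mathcal G}(q_0+q_s-1-2\Delta)_+\le6k\eta.
$$

*Proof.* **Cutting off large eigenvalues.** Put $G_{s,t}=W_{s,t}$. For $j\in S$ define

$$
a_j=2^{R_j-h_j+\gamma}/\delta,\qquad\Lambda_{j,x}=\Big\{2^{-C_j}\sum_{t\ni x}G_{j,t}\le a_j\Big\}.
$$

Then

$$
2^{-C_j}\sum_{t\ni x}\Lambda_{j,x}G_{j,t}\Lambda_{j,x}\le a_jI,\qquad\prod_{j\in S}a_j\le\eta^3\,2^{R_S-h_S+\beta}.\tag{10}
$$

Thinness gives $\sum_x\operatorname{Tr}(I-\Lambda_{j,x})\le\delta\,2^{H_-(X_jB)}$. Now $\rho^{X_jB}$ is the sum of a positive operator of norm at most $2^{-H_-(X_jB)}$ and one of trace at most $\delta$. Therefore

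$$
\sum_zp(z)\|(I-\Lambda_{j,x_j})\psi_z\|^2\le2\delta.
$$

Let $\Theta$, $\Theta'$, $\Theta^-$ and $\Theta^+$ be the blocks selected by $z$ of $\Pi_+^{X_SBE}$, $\Pi_+^{X_SB}$, $\Pi_-^{ZB}$ and $\Pi_+^{ZBE}$ respectively. The first two depend only on $x_S$. Write $\Lambda_j=\Lambda_{j,x_j}$.

Let $\mathcal G$ contain those $z$ for which each of these four projectors, and each $\Lambda_j$ with $j\in S$, moves $\psi_z$ by at most $\eta$. Markov's inequality gives $p(\mathcal G)\ge1-(2k+4)\eta$.

Let $O$ be the product of the operators $G_{j,t_j}\Lambda_j$ over $j\in S\setminus\{s\}$, in a fixed order. Fix $x_S$ and sum $O^\dagger O$ over the labels one at a time, starting with the innermost factor. By (10),

$$
2^{-C_{S\setminus\{s\}}}\sum_{t_j\ni x_j,\ j\in S\setminus\{s\}}O^\dagger O\le\prod_{j\in S\setminus\{s\}}a_j\cdot I.\tag{11}
$$

For $z\in\mathcal G$, (4) gives $\|O^\dagger\psi_z-\psi_z\|\le\Delta+(k-1)\eta$.

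**Part (a).** Suppose $R_s+C_s\le h_s-\beta$. Then $\Lambda_s\sigma_s\Lambda_s\le2^{C_s}a_sI\le\eta^3I$. So $q_s\le\sqrt{q_s}\le2\eta$ whenever $z\in\mathcal G$.

Suppose instead that $R_S\le h_S-g_S-\beta$. Put $M=O\Theta\Lambda_s$ and $\xi=(\operatorname{Tr}M\sigma_sM^\dagger)^{1/2}$. For $z\in\mathcal G$,

$$
q_s\le\|\sigma_s^{1/2}\psi_z\|\le\|M^\dagger\psi_z-\psi_z\|+\xi\le\Delta+(k+1)\eta+\xi.
$$

The operator $M$ acts on $BE$ and depends only on the labels $t_S$. So (7), (10) and (11) give

$$
\begin{aligned}
\sum_\omega\nu\,\xi^2&\le2^{-C_S-H_-(BE)}\sum_{t_S}\operatorname{Tr}[O^\dagger O\,\Theta\Lambda_sW_{s,t_s}\Lambda_s\Theta]\\
&\le2^{-H_-(BE)}\prod_{j\in S}a_j\sum_{x_S}\operatorname{Tr}\Theta\ \le\ 2^{g_S}\prod_{j\in S}a_j\ \le\ \eta^3.
\end{aligned}
$$

Thus $\mathbb E_{\mathcal G}\,\xi\le\eta$, and (a) follows.

**Part (b): comparing two decoders.** Put $|u\rangle=\Theta^-\Theta^+|\psi_z\rangle$ and $|v\rangle=\Lambda_s\Theta'O^\dagger|u\rangle$. For $z\in\mathcal G$ we have $\|v-\psi_z\|\le\Delta+(k+3)\eta$. Define the tests

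$$
P=\Pi\,\mathcal D_{0,t_0}^\dagger(\psi_z)\,\Pi,\qquad Q=\mathcal D_{s,t_s}^\dagger(|v\rangle\langle v|).
$$

Both depend only on $t_0$, which lists all coins, all messages and $z$. They satisfy $\langle\varphi_\omega|P|\varphi_\omega\rangle=q_0$ and $\langle\varphi_\omega|Q|\varphi_\omega\rangle=\langle v|\sigma_s|v\rangle$. By Lemma 8 and (4), for $z\in\mathcal G$,

$$
q_0+q_s\le1+2\Delta+2(k+3)\eta+2\xi,\qquad\xi:=\langle\varphi_\omega|QPQ|\varphi_\omega\rangle^{1/2}.
$$

Since $2k+8\le6k$, it suffices to show that $\mathbb E_{\mathcal G}\,\xi\le\eta$.

Let $\Gamma=\Pi\,\mathcal D_{0,t_0}^\dagger(I)\,\Pi$, an operator on $B$. Then $P\le\Gamma$. For fixed coins and messages, the operators $\Gamma$ sum over $z$ to $\Pi$. Put $w(t_0)=\operatorname{Tr}QPQ$, so that

$$
w(t_0)\le\operatorname{Tr}Q\Gamma=\langle v|\mathcal D_{s,t_s}(\Gamma)|v\rangle.
$$

The projector $\Theta^+$ commutes with $\psi_z^{BE}$. Hence $p(z)u^B\le p(z)\Theta^-\psi_z^B\Theta^-\le2^{-H_-(ZB)}I$, and

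$$
p(z)w(t_0)\le2^{-H_-(ZB)}\operatorname{Tr}_B[O^\dagger O\,\Theta'\Lambda_s\mathcal D_{s,t_s}(\Gamma)\Lambda_s\Theta'].
$$

First sum over the $z$ with a given $x_S$. This bounds the sum of the operators $\mathcal D_{s,t_s}(\Gamma)$ by $W_{s,t_s}$. Next apply (10) and (11). The links outside $S$ contribute a factor $2^{R_0-R_S}$, and $\sum_{x_S}\operatorname{Tr}\Theta'\le2^{H_+(X_SB)}$. We obtain

$$
2^{-C_0}\sum_{t_0}p(z)w(t_0)\le\eta^3\,2^{R_0-h_S-d_S+\beta}.\tag{12}
$$

**Part (b): the two cases.** Suppose $R_0+C_0\le h_S+d_S-\beta$. Then (12) gives $\sum_{t_0}p(z)w(t_0)\le\eta^3$. Remove from $\mathcal G$ every $z$ with $\sum_{t_0\ni z}w(t_0)>\eta^2$. This removes probability at most $\eta$, which is allowed because $2k+5\le5k$. On what remains, $\xi^2\le w(t_0)\le\eta^2$.

Suppose instead that $R_0\le h_S+d_S-g_0-\beta$. The rank $b_z$ of $\Theta^+$ is at most $p(z)2^{H_+(ZBE)}$. The $A'$ marginal of $\Theta^+|\psi_z\rangle$ is supported on a subspace $\Xi_z$ of dimension at most $b_z$. All other operators used to define $Q$ act on $B$. Hence $Q$ and $QPQ$ are supported on $\Xi_z\otimes BE$.

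A unit vector $y$ in this space has Schmidt rank at most $b_z$ across $A':BE$. Bounding $|y\rangle\langle y|$ by the support projector of $y^{BE}$ gives $\langle y|\Phi|y\rangle\le b_z\|\Phi^{BE}\|$ for every $\Phi\ge0$.

Apply this to the eigenvectors of $QPQ$, with $\Phi=\sum\nu(\omega)\varphi_\omega$ summed over the $\omega$ with label $t_0$. By (7) and (12),

$$
\sum_\omega\nu\,\xi^2\le2^{-C_0-H_-(BE)}\sum_{t_0}b_z\,w(t_0)\le2^{g_0-C_0}\sum_{t_0}p(z)w(t_0)\le\eta^3.
$$

In both cases $\mathbb E_{\mathcal G}\,\xi\le\eta$. ∎

### 4.4 Proof of Theorem 2

Take $\eta=\epsilon$, $G_{j,t}=F_{j,t}$ and $\gamma=2\log(1/\eta)$. Then $\beta=(5k+3)\log(1/\epsilon)$.

Applying (8) to the set of all outcomes, and then (9), gives $\sum_\omega\nu\|(I-F_{j,t_j})\psi_z\|^2\le8\eta$. By Cauchy–Schwarz, $\sum_\omega\nu\,\Delta\le3k\sqrt\eta$.

Suppose one of the claimed inequalities fails. Then part (a) or (b) of Proposition 10 applies. For its set $\mathcal G$, (8) gives $\mathbb E_{\mathcal G}\,q_j\ge1-8k\eta$ for all $j$. Either part now implies

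$$
1\le22k\eta+6k\sqrt\eta.
$$

This is false for $k\ge2$ and $\eta\le1/(64k^2)$. ∎

**Remark (the gap between the bounds).** Let $\delta'=\epsilon^416^{-k-4}$. Let $D$ be the largest spectral spread $H_+^{\delta'}(F)-H_-^{\delta'}(F)$ among the marginals in the outer column. By Lemma 6, passing from an outer quantity to the inner one worsens an inequality by at most $2D$. Each inequality contains at most $k+2$ quantities. So adding

$$
2(k+2)D+O(k^2+k\log(1/\epsilon))
$$

bits to every message moves any point of the outer region into the inner region. Flat spectra give $D=0$, and (5) gives $D=O(\sqrt n)$ for $n$ copies.

## 5 Asymptotic IID Analysis

### 5.1 Proof of Theorem 3

**Achievability.** Fix a feasible set $J$, and replace $X_j$ by a constant for each $j\in[k]\setminus J$. The Shannon inequalities (1a) and (1b) now hold for $T=[k]$. If $0\in J$, so do (1c) and (1d).

Use $\lceil nR_j+n^{2/3}\rceil$ message bits and $\lceil nC_j\rceil$ coin bits. By Lemma 6 and (5), Theorem 1 applies with $\epsilon=1/n$ for large $n$. It gives $\epsilon_j\le1/n$ for all $j\in J$.

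Given a distribution on feasible sets, Alice samples $J$ privately, announces it on every link with $k+1$ bits, and runs the protocol for $J$. Then $\epsilon_j\le\Pr[j\notin J]+1/n$.

**Converse.** Consider protocols attaining $(e_0,\dots,e_k)$, and fix $\alpha\in(0,1)$. Apply Section 4.2 to $n$ copies with $\eta=1/n$, and take $G_{j,t}=F_{j,t}^+$. By (6) these families are $o(n)$-thin, so $\beta=o(n)$. By (5), whenever a Shannon inequality is violated, the corresponding hypothesis of Proposition 10 holds for large $n$.

There are finitely many choices of $S$, $s$ and violated inequality. Let $\mathcal G$ be the intersection of the resulting sets, so that $p(\mathcal G)\to1$. Let $\Omega$ consist of those $\omega$ with $z\in\mathcal G$ for which all the corresponding positive parts in Proposition 10 are at most $\alpha/4$. Markov's inequality and (8) give

$$
\sum_{\omega\in\Omega}\nu(\omega)q_j(\omega)\ge1-e_j-o(1)\qquad(0\le j\le k).\tag{13}
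$$

Fix $\omega\in\Omega$ and let $T=\{j\in[k]:q_j\ge\alpha\}$. For $j\in T$ and large $n$, (9) gives $\|F_{j,t_j}\psi_z\|^2\ge\alpha/2$. The vector $\psi_z$ is a product over the $n$ copies. Lemma 9 therefore gives $\|(I-F_{j,t_j}^+)\psi_z\|\le\alpha/(8k)$ for large $n$, uniformly in $\omega$. Hence $\Delta\le\alpha/8$ for every $S\subseteq T$.

It follows that $T$ is feasible, since otherwise part (a) would give $q_s\le\alpha/2$ for some $s\in T$. Likewise, part (a) with $S=\{0\}$ shows that $\{0\}$ is feasible if $q_0\ge\alpha$.

Write $q=(q_0,\dots,q_k)$, and let $\mathbf 1_J$ be the indicator vector of $J$. There are three cases, with all inequalities coordinatewise.

1. If $q_0<\alpha$, then $q\le\mathbf 1_T+\alpha$.
2. If $T\cup\{0\}$ is feasible, then $q\le\mathbf 1_{T\cup\{0\}}+\alpha$.
3. Otherwise $\{0\}$ is feasible, $T$ is nonempty, and (1c) or (1d) fails for $T$. Part (b) gives $q_s\le1-q_0+\alpha$ for every $s\in T$. So $q\le q_0\mathbf 1_{\{0\}}+(1-q_0)\mathbf 1_T+\alpha$.

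In each case $q$ is at most $\alpha$ plus a convex combination of indicators of feasible sets. Average over $\Omega$ with weights $\nu$, and give the missing mass to the empty set. By (13), the resulting distribution satisfies $\Pr[j\in J]\ge1-e_j-\alpha-o(1)$. Let $n\to\infty$ and then $\alpha\to0$, using compactness of the set of distributions. ∎

### 5.2 Proofs of the Corollaries

*Corollary 4.* If $\{0,\dots,k\}$ is feasible, the achievability argument gives $\epsilon_S\to0$ for every $S$. Otherwise every feasible set omits an index, so every attainable vector has $\sum_je_j\ge1$. ∎

*Corollary 5.* Condition (2) says that all three singletons are feasible. If it fails for an index $j$, then no feasible set contains $j$. For $j=0$ this uses $h_T+d_T\ge H(Z|B)$, which follows from strong subadditivity. Hence $e^*=1$.

Assume (2). The sets $\{0,1\}$ and $\{0,2\}$ are feasible, because $H(X_j|B)+H(Z|X_jB)=H(Z|B)$. Mixing them equally gives $e^*\le1/2$.

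Condition (3) is (1b) for $S=\{1,2\}$. If it fails, no feasible set contains both $1$ and $2$. Then $e_1+e_2\ge1$, and $e^*=1/2$. If it holds, then (1c) and (1d) follow from (1a) and (1b), because $d_{\{1,2\}}=0$. Hence $e^*=0$. ∎

**Example.** Let every $X_j$ equal one uniform bit $Z$, with $B$ and $E$ trivial. Take $C_j=1$ and $R_j=r<1$. Then $J$ is feasible exactly when $|J\setminus\{0\}|(1-r)\le1$. The least attainable value of $\max_je_j$ is the staircase

$$
1-\frac1k\min\Big\{k,\Big\lfloor\frac1{1-r}\Big\rfloor\Big\}.
$$

## References

1. S. Chakraborty, A. Padakandla, P. Sen. Centralised multi link measurement compression with side information. arXiv:2203.16157.
2. A. Winter. "Extrinsic" and "intrinsic" data in quantum measurements. *Commun. Math. Phys.* 244, 2004.
3. M. M. Wilde, P. Hayden, F. Buscemi, M.-H. Hsieh. The information-theoretic costs of simulating quantum measurements. arXiv:1206.4121.
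4. F. Leditzky, M. M. Wilde, N. Datta. Strong converse theorems using Rényi entropies. arXiv:1506.02635.
5. A. Anshu, R. Jain, N. A. Warsi. Convex-split and hypothesis testing approach to one-shot quantum measurement compression and randomness extraction. arXiv:1703.02342.
6. I. Bernard, A. Padakandla. Efficient one-shot simulation of network instruments and multi-party purity distillation. arXiv:2611.09641.
7. P. Sen. Fully smooth one shot multipartite covering and decoupling of quantum states via telescoping. arXiv:2410.17893.
8. A. Høst-Madsen. Faithful simulation of broadcast measurements. arXiv:2601.10947.
9. M. X. Cao, N. Ramakrishnan, M. Berta, M. Tomamichel. Channel simulation: finite blocklengths and broadcast channels. arXiv:2212.11666.
10. H.-C. Cheng, L. Gao, M. Berta. Quantum broadcast channel simulation via multipartite convex splitting. arXiv:2304.12056.
11. P. Colomer, A. Winter. Decoupling by local random unitaries without simultaneous smoothing, and applications to multi-user quantum information tasks. arXiv:2304.12114.
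12. M. H. Yassaee, M. R. Aref, A. Gohari. Achievability proof via output statistics of random binning. *IEEE Trans. Inf. Theory* 60, 2014.
13. J. M. Renes, R. Renner. One-shot classical data compression with quantum side information and the distillation of common randomness or secret keys. *IEEE Trans. Inf. Theory* 58, 2012.
14. T. J. Osborne, A. Winter. A quantum generalisation of Talagrand's inequality. Online note, 2009.
15. S. Beigi, M. Tomamichel. Strong converses for quantum channel capacities from blowing-up lemmata. arXiv:2609.11771.
16. M. Hayashi, H. Nagaoka. General formulas for capacity of classical-quantum channels. *IEEE Trans. Inf. Theory* 49, 2003.
17. N. Datta, R. Renner. Smooth entropies and the quantum information spectrum. *IEEE Trans. Inf. Theory* 55, 2009.

## Appendix A: Comparison with the Rate Splitting Region

In [1] the outcome is $(X,Y)$. One component, say $X$, is split as $\max\{U,V\}$ with $U,V$ independent. Put $(U_1,U_2,U_3)=(U,Y,V)$, with marginals $p_j$, and let

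$$
b_j=I_{\max}^\epsilon(U_j:BEU_{<j}),\qquad i_j=I_H^\epsilon(U_j:B),\qquad\hat h_j=\widehat H_{\max}^\epsilon(U_j).
$$

The region of [1] requires $R_j>b_j-i_j+O(\log(1/\epsilon))$ and $R_j+C_j>\hat h_j-i_j$. Layers 1 and 3 share the $X$ link.

We use two facts from [1, Section 2]. First, the symbols with $p_j(u)\ge2^{-\hat h_j}$ have probability at least $1-\epsilon$. Second, for small $\epsilon$, any state $\rho^{UF}$ is within $O(\epsilon^{1/4})$ of a subnormalised state

$$
\tau'\le2^{I_{\max}^\epsilon(U:F)+O(1)}\rho^U\otimes\rho^F.\tag{14}
$$

**Recovering the region.** We claim that $\rho^{U_SBE}$ is within $O(\epsilon^c)$ of a subnormalised state

$$
\tau_S\le2^{\sum_{j\in S}b_j+O(1)}\Big(\bigotimes_{j\in S}p_j\Big)\otimes\rho^{BE},
$$

where $c>0$ is an absolute constant.

Induct on $|S|\le3$, starting from $\tau_\emptyset=\rho^{BE}$. Let $j=\max S$, $F=U_{S\setminus\{j\}}BE$ and $\tau=\tau_{S\setminus\{j\}}$. Partial trace in (14) gives $\tau'\le2^{b_j+O(1)}p_j\otimes\rho^F$ close to $\rho^{U_jF}$.

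Following [17], put $N=(\rho^F-\tau)_+$ and $G=\tau^{1/2}(\tau+N)^{-1/2}$. This contraction satisfies $G\rho^FG^\dagger\le\tau$. It moves a purification of $\rho^F$ by squared distance at most

$$
2\operatorname{Tr}[(I-\operatorname{Re}G)(\tau+N)]\le2\operatorname{Tr}N.
$$

Taking $G\tau'G^\dagger$ and dephasing its classical registers proves the claim.

Now append to $U_j$ a uniform index with $\lfloor2^{\hat h_j}p_j(U_j)\rfloor+1$ values, and call the pair $X_j$. Splitting and appending indices only subdivide outcomes and rescale their Kraus operators. So Theorem 1 applies to $Z=(X_1,X_2,X_3)$ with three links.

For a suitable $\delta=\Theta(\epsilon^c)$, the claim gives $g_S\ge\sum_{j\in S}(\hat h_j-b_j)-O(1)$. Restricting the optimal test for $i_j$ to the symbols with $p_j(u)\ge2^{-\hat h_j}$ gives $h_j\le\hat h_j+1-i_j$. Thus (1a) and (1b) hold after adding $O(\log(1/\epsilon))$ bits to each message. Merging links 1 and 3 gives the required protocol, with error $O(\epsilon^{c/2})$.

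**An unbounded gap.** Let $X=Y$ be uniform on $2^{2n}$ symbols, with $B$ and $E$ trivial. Theorem 1 achieves $R_X=R_Y=n+O(\log(1/\epsilon))$ with $C_X=C_Y=n$.

In any split, $\Pr[U=Y]\ge1/2$ or $\Pr[V=Y]\ge1/2$. Each of these events has probability $2^{-2n}$ under the relevant product of marginals. For small $\epsilon$, (14) therefore forces $b_2\ge2n-O(1)$ or $b_3\ge2n-O(1)$, while each $i_j$ is $O(1)$. Every point of the one shot region of [1] thus has $\max\{R_X,R_Y\}\ge2n-O(\log(1/\epsilon))$.

## Appendix B: Linkwise Decoders Without Alice's Record

**Proposition 11.** *Let $Z=X_{[k]}$, and consider iid protocols with linkwise decoders. Suppose only that, for every $S$, the trace distance of the output on $\hat X_SBE$ from the ideal marginal tends to zero. Then the rates satisfy (1b) for all nonempty $S$, with the Shannon quantities and $\lambda=0$.*

*Proof.* Number the links of $S$ as $1,\dots,m$ in decoding order. Let $L_j$ hold the coin and message of link $j$, of lengths $c_j$ and $r_j$. Let $B_j$ be Bob's quantum system after $j$ steps, and put

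$$
\Phi_j=H(\hat X_{\le j}L_{>j}B_jE^n).
$$

Step $j$ is a channel from $L_jB_{j-1}$ to $\hat X_jB_j$. Data processing for conditional entropy gives

$$
\Phi_j-\Phi_{j-1}\ge H(\hat X_jB_j)-H(L_jB_{j-1})\ge H(\hat X_jB_j)-H(B_{j-1})-r_j-c_j.
$$

The state after $j$ steps is the output when only the first $j$ links of $S$ are ON. By continuity of entropy, the right side equals $nH(X_j|B)-r_j-c_j+o(n)$. For the same reason, $\Phi_m=nH(X_SBE)+o(n)$.

The messages are classical and the coins are independent of $B^nE^n$. Hence $\Phi_0\ge\sum_{j\le m}c_j+nH(BE)$. Sum over $j$, cancel the coin lengths and divide by $n$ to obtain

$$
R_S\ge\sum_{j\in S}H(X_j|B)-H(X_S|BE).\qquad∎
$$
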